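\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{problem}[equation]{Problem}
\newtheorem{definition}[equation]{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\No}{N^{\mathrm{out}}}
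\newcommand{\Mid}{\mathsf{mid}}
\newcommand{\Low}{\mathsf{low}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Spiking Version of Oja's Rule\\ and the Spike Complexity of Streaming PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chou and Wang [COLT 2020] proved that the biological Oja's rule solves streaming principal component analysis (PCA) at a nearly optimal rate when neurons exchange real numbers. They asked for a spiking version, and suggested that it might not need the quadratic normalization term.

We give such a rule and show that, at high accuracy, no neural code can do with substantially fewer spikes. The rule is pair-based spike-timing-dependent plasticity between Poisson ON/OFF units, with input gains set by the variances of the individual inputs. Consider i.i.d.\ unit vectors in $\Real^n$ with top eigenvalue $\Theta(\lambda)$ and eigengap at least $g$. With probability $0.99$, the rule reaches error $\epsilon$ from a random start after $\tilde O(\lambda/(\epsilon g^2))$ samples, which is nearly optimal even for real-valued inputs. The output stabilizes at a constant number of spikes per sample on average, and the expected total number of input spikes is
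\[
\tilde O\Big(\frac{1}{\epsilon g^2}+\frac{n}{\epsilon\lambda}+\frac ng\Big).
\]
For $\epsilon,\lambda$ below a constant, $g\le\lambda/5$ and $n\ge5/\lambda$, we prove that the first two terms are necessary up to a logarithm. This holds for every decoder and every code of polynomial time resolution in which each input neuron sees only its own coordinate. The two bounds match when $\epsilon=O(g/\lambda)$.
\end{abstract}

\tableofcontents

\section{Introduction}

Neurons communicate by spikes, and spikes account for a large part of the energy that the brain consumes~\cite{AL01}. A theory of learning in a sensory pathway should therefore explain how many spikes learning takes, as well as how long it takes.

The question of time is well understood for the most basic task, the extraction of a principal component. Motivated by dimensionality reduction in the retina, Chou and Wang~\cite{CW20} proved that the local learning rule of Oja~\cite{Oja82} needs a nearly optimal number of samples, which depends only logarithmically on the number $n$ of input neurons. Their model is rate-based: for every sample, every neuron transmits a real number. The first problem that they leave open is to find a spiking rule for the same task. They also suggest that spike-timing-dependent plasticity (STDP) may stabilize itself, making the quadratic term in Oja's rule unnecessary.

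In this work we construct such a rule and compare it with all other ways of using spikes.

\begin{theorem}[informal]
A Poisson neuron with pair-based STDP and no quadratic normalization term solves streaming PCA. Given the variances of the individual inputs and bounds on the top eigenvalue and the eigengap, it succeeds with probability $0.99$ after a nearly optimal number of samples.

When the target error is small and at most the relative eigengap, its number of spikes is also nearly optimal in the worst case, over the parameter range of Theorem~\ref{thm:lower}. The comparison is with arbitrary decoders and arbitrary rate or timing codes of polynomial resolution, in which each input neuron encodes its own coordinate.
\end{theorem}

Section~\ref{sec:def} defines the problem and the rule, and Section~\ref{sec:results} describes the results. We explain the main ideas in Section~\ref{sec:overview} and review earlier work in Section~\ref{sec:related}.

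\subsection{Spiking Oja's rule and streaming PCA}\label{sec:def}

\paragraph{Streaming PCA.} We use the formulation of~\cite{CW20}. For a distribution $\mathcal D$ on the unit sphere of $\Real^n$, $n\ge2$, let $A=\Exp_{\bx\sim\mathcal D}[\bx\bx^\top]$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and top unit eigenvector $\bv_1$. For $\lambda\in(0,1]$ and $g>0$, let $\cC(n,\lambda,g)$ be the set of all such distributions with
\[
\lambda/2\le\lambda_1\le\lambda\qquad\text{and}\qquad\lambda_1-\lambda_2\ge g .
\]

\begin{problem}[Streaming PCA]\label{prob:pca}
Given i.i.d.\ samples $\bx_1,\dots,\bx_T$ from an unknown $\mathcal D\in\cC(n,\lambda,g)$, output $\bw\ne0$ with $\langle\bw,\bv_1\rangle^2\ge(1-\epsilon)\|\bw\|^2$.
\end{problem}

\paragraph{The network.} There are $n$ input units and one output unit. A unit is a pair of cells, ON and OFF, so every spike has a sign. The activity of the inputs is set by a parameter $p\in(0,1]$. We fix numbers $\sigma_i>0$, and define $\nu$ and the efficacy $q_i$ of a spike of unit $i$, so that
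\begin{equation}\label{eq:gain}
\sigma_i^2\ge\max\Big\{A_{ii},\frac1n\Big\},\qquad\sum_{i=1}^n\sigma_i^2\le4,\qquad\nu=\frac1{np},\qquad q_i=\frac{\nu}{\sigma_i}.
\end{equation}
Since $\tr A=1$, it suffices for each unit to know its own variance $A_{ii}$ within a factor of two. If all the variances are equal, as for translation-invariant images, one can take $\sigma_i=n^{-1/2}$.

Within the presentation of one sample, input spikes occur at times $\tau'\in[0,1]$ and output spikes at times $\tau\in[0,2]$. A postsynaptic potential $\kappa(\tau,\tau')$ and a learning window $W(\tau,\tau')$ describe the effect of timing. Write $\bar\kappa(\tau)$ and $\bar W(\tau)$ for their integrals over $\tau'$. We allow any measurable kernels such that, for some constant $B$,
\begin{equation}\label{eq:kernel}
|\kappa|,|W|\le B,\qquad\int_0^2\bar W(\tau)\bar\kappa(\tau)\,d\tau=1,\qquad\beta:=\int_0^2\!\!\int_0^1W\kappa\,d\tau'd\tau\ge0 .
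\end{equation}

\begin{definition}[Spiking Oja's rule]\label{def:rule}
Draw $\bw_0\sim N(0,I)$. The presentation of $\bx_t$ has three steps.
\begin{enumerate}
\item Independently for each $i$, input unit $i$ fires as a Poisson process $\mathcal I_{t,i}$ of rate $|x_{t,i}|/q_i$ on $[0,1]$. The sign $\mathsf s(\tau')$ of each spike is that of $x_{t,i}$. Let $N_{t,i}=|\mathcal I_{t,i}|$.
\item The membrane potential is
\[
u_t(\tau)=\sum_{i=1}^nw_{t-1,i}\,q_i\sum_{\tau'\in\mathcal I_{t,i}}\mathsf s(\tau')\kappa(\tau,\tau').
\]
The output unit fires as a Poisson process $\mathcal O_t$ of rate $|u_t(\tau)|$ on $[0,2]$. The sign $\mathsf s(\tau)$ of each spike is that of $u_t(\tau)$. Let $\No_t=|\mathcal O_t|$.
\item At the end of the presentation, synapse $i$ is updated with learning rate $\eta_t$:
\begin{equation}\label{eq:rule}
w_{t,i}=w_{t-1,i}+\eta_t\bigg(q_i\sum_{\tau\in\mathcal O_t}\sum_{\tau'\in\mathcal I_{t,i}}\mathsf s(\tau)\mathsf s(\tau')W(\tau,\tau')-\beta q_i^2N_{t,i}\,w_{t-1,i}-\lambda\No_t\,w_{t,i}\bigg).
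\end{equation}
\end{enumerate}
\end{definition}

The three terms in~\eqref{eq:rule} are an STDP contribution from each pair of spikes, a depression for each presynaptic spike, and a depression for each postsynaptic spike. The last term uses the new weight, so it amounts to a division by $1+\eta_t\lambda\No_t$. The rule is local. A synapse sees its own weight and the spikes at its two ends, and it has no access to the sample or to the membrane potential.

\paragraph{Examples of kernels.} The idealized antisymmetric form of the STDP window~\cite{BP98,SMA00} is allowed. Let $\kappa=\kappa_0(\tau-\tau')$, with $\kappa_0$ bounded, positive on $(0,1]$ and zero elsewhere. Let $W=W_0(\tau-\tau')$, with $W_0$ bounded, odd and positive on $(0,\infty)$. Then $\beta>0$. With $\psi(r)=\max\{1-|r|,0\}$, the middle integral in~\eqref{eq:kernel} equals
\[
\int_0^1\kappa_0(a)\int_0^\infty W_0(r)\big(\psi(r-a)-\psi(r+a)\big)\,dr\,da>0,
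\]
and rescaling $W_0$ makes it $1$. The \emph{counting kernels} $\kappa=W=\mathbf 1_{\tau>1}$ are also allowed. For them, the rule depends only on the number of spikes of each sign in each presentation.

\begin{quote}
\textbf{Question}: Does this rule learn as fast as the rate-based one? How few spikes suffice, for this rule or any other?
\end{quote}

\subsection{Our results}\label{sec:results}

Here we describe the results for a constant failure probability. The formal statements are in Section~\ref{sec:main}.

\paragraph{Upper bound.} On every distribution in $\cC(n,\lambda,g)$, the spiking Oja's rule solves Problem~\ref{prob:pca} after $T=\tilde O(\lambda/(\epsilon g^2))$ samples, provided that $p$ is at least
\begin{equation}\label{eq:pstar}
p_*=\max\Big\{\frac1{n\lambda},\ \frac{g^2}{\lambda^2},\ \frac{\epsilon g}{\lambda}\Big\}\le1 .
\end{equation}
The average input unit fires $O(p)$ spikes per sample, and the output unit fires $\Theta(T)$ spikes in total. At $p=p_*$ the expected number of input spikes is
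\begin{equation}\label{eq:spikes}
\tilde O\Big(\frac1{\epsilon g^2}+\frac n{\epsilon\lambda}+\frac ng\Big).
\end{equation}
One might expect to need a spike for each of the $nT$ real numbers used by the rate-based rule. In fact a fraction $p_*$ of that suffices, and $n$ does not multiply $1/g^2$ in~\eqref{eq:spikes}.

\paragraph{Lower bound.} Let each input unit compute its spike train in any way from the entire history of its coordinate, and let an unrestricted decoder read all the trains. Then $\tilde\Omega(1/(\epsilon g^2)+n/(\epsilon\lambda))$ input spikes are necessary. This matches~\eqref{eq:spikes} when $\epsilon=O(g/\lambda)$, and also when $n=O(1/(\epsilon g))$. We further show that in any local scheme the output unit must fire $\tilde\Omega(\min\{n,1/(\epsilon\lambda)\})$ spikes, even if it sees all the samples. Our rule matches this when $g=\Omega(\lambda)$ and $n\ge1/(\epsilon\lambda)$. The lower bounds assume polynomially many time bins and the parameter range of Theorem~\ref{thm:lower}.

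\paragraph{Biological perspectives.} The nearly dimension-free learning time of~\cite{CW20} survives the passage to spikes. If $p_*$ is small, it does so although most inputs are silent during a typical presentation. A depression that is linear in the postsynaptic spikes is enough to stabilize the firing rate, as~\cite{CW20} anticipated. Moreover, in the matching regime, precisely timed input spikes can improve on Poisson spikes by at most a polylogarithmic factor in the worst case.

\paragraph{Limitations.} The neuron is a rectified linear Poisson neuron, the ON and OFF pathways share one signed weight, and weights change only between presentations. The learning rate is lowered once, halfway through. Our dependence on the failure probability $\delta$ is $\delta^{-3}$, as in~\cite{JJKNS16}, which is weaker than in~\cite{CW20}. We do not know whether the term $n/g$ is necessary.

\subsection{Technical overview}\label{sec:overview}

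\paragraph{Insight 1: Most of the shot noise does not see the gap.} Poisson spikes add noise of variance at most $\nu$ in each direction. We let $\nu$ be as large as $\lambda$, so the total noise can far exceed the total signal. Its systematic effect is the correlation between an input spike and the output spikes that it causes, and the presynaptic term of the rule cancels this exactly. As for the fluctuations, at most $2/\lambda_1$ eigenvalues exceed $\lambda_1/2$. In all other directions, errors are forgotten at rate $\lambda$ rather than $g$. A large learning rate first resolves the gap, and a small one then removes the noise from those other directions.

\paragraph{Insight 2: The normalization is one more stable coordinate.} The output spikes make the update a nonlinear random function of the weights. Hence $\bw_t$ is not a normalized product of independent matrices applied to $\bw_0$. Also, the relative noise is large when the weights are small. We factor out the accumulated depression $k_t$ and study the pair $(k_t\bw_t,k_t)$. Its second moments satisfy a closed system of linear inequalities, in which $k_t$ behaves like an eigendirection with a small eigenvalue. We then dominate the second moment of $k_t\bw_t$ by a combination of $A$ and $I$. This shows that the noise does not erase the small initial overlap with $\bv_1$.

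\paragraph{Insight 3: Hiding the eigenvector from every pair of neurons.} In the hard instances, the coordinates are noisy copies of a hidden sign. They come in pairs, and the eigenvector reveals which member of each pair is the better copy. The samples seen by one pair carry no information about this. It can be learned only by estimating a weak correlation across a channel made of spikes, and a strong data processing inequality limits the value of each spike.

\subsection{Related works}\label{sec:related}

\paragraph{STDP and PCA.} Rules consisting of a pair term and two single-spike terms, acting on a linear Poisson neuron, were analyzed by Kempter, Gerstner and van Hemmen~\cite{KGH99,KGH01}. They identified both the correlation caused by individual spikes and the stabilization of the output rate. Depression in proportion to postsynaptic activity is also a feature of Grossberg's instar rule~\cite{Gro76}. The closest work on the biological side is that of Gilson, Fukai and Burkitt~\cite{GFB12}, who relate STDP to PCA through the averaged weight dynamics and simulations. Dexheimer, Gaudlitz and Schmidt-Hieber~\cite{DGS25} prove convergence of a stochastic STDP rule for a different task, selecting the most active input. To our knowledge, there was no finite-sample guarantee for PCA by STDP, and no bound on the number of spikes that PCA requires.

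\paragraph{Streaming PCA.} Nearly optimal rates for versions of Oja's rule appear in~\cite{JJKNS16,AL17,CW20}, and recently without an eigengap for general matrix updates in~\cite{GKTY26}. We use the second-moment viewpoint of~\cite{JJKNS16} and, like~\cite{GKTY26}, compare the iterate with its noiseless counterpart. Section~\ref{sec:cross} is a second-moment analogue of the cross-term estimates of~\cite{AL17,CW20}. Table~\ref{table} compares the costs.

\begin{table}[ht]
\centering
\def\arraystretch{1.7}
\begin{tabular}{|l|l|c|c|}
\hline
Method&Signals&Samples&Input signals sent\\\hline
ML Oja's rule~\cite{JJKNS16,AL17,GKTY26}&real numbers&$\tilde O\big(\frac\lambda{\epsilon g^2}\big)$&$\tilde O\big(\frac{n\lambda}{\epsilon g^2}\big)$\\\hline
Biological Oja's rule~\cite{CW20}&real numbers&$\tilde O\big(\frac\lambda{\epsilon g^2}\big)$&$\tilde O\big(\frac{n\lambda}{\epsilon g^2}\big)$\\\hline
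Spiking Oja's rule (Theorem~\ref{thm:main})&spikes&$\tilde O\big(\frac\lambda{\epsilon g^2}\big)$&$\tilde O\big(\frac1{\epsilon g^2}+\frac n{\epsilon\lambda}+\frac ng\big)$\\\hline
Any code (Theorem~\ref{thm:lower})&spikes&$\Omega\big(\frac\lambda{\epsilon g^2}\big)$&$\tilde\Omega\big(\frac1{\epsilon g^2}+\frac n{\epsilon\lambda}\big)$\\\hline
\end{tabular}
\caption{Worst-case costs at constant failure probability. The sample lower bound is due to~\cite{AL17}.}\label{table}
\end{table}

\paragraph{Subsampled and distributed data.} Our input code resembles entrywise matrix sampling~\cite{AKL13}. The presynaptic term is a local version of the diagonal debiasing used for missing or Poisson data~\cite{Lou14,LDS18}. See~\cite{BCL18} for streaming PCA with missing entries. Lemma~\ref{lem:sdpi} is a standard argument from testing under communication constraints~\cite{AC86}. Such arguments give the communication complexity of estimating a correlation~\cite{HLPS19}, and lower bounds for covariance estimation with distributed features~\cite{RYMA24}. Our contribution to the lower bounds is the reduction from PCA and its application to both directions of communication in a neuron.

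\section{Preliminaries}

\subsection{Notations}
The norm $\|\cdot\|$ is Euclidean, $\preceq$ is the semidefinite order, and logarithms are natural. We write $a\lesssim b$ or $a=O(b)$ for $a\le Cb$, where $C$ depends at most on the constant $B$ in~\eqref{eq:kernel}. A tilde hides powers of $\log(2n/(\epsilon g))$. The $\sigma$-algebra $\cF_t$ is generated by $\bw_0$ and the first $t$ presentations. Entropy and mutual information are $H(\cdot)$ and $I(\cdot\,;\cdot)$. For a distribution in $\cC(n,\lambda,g)$ we have $\tr A=1$, $n\lambda\ge1$ and $g\le\lambda_1$.

\subsection{Probability toolbox}

\begin{lemma}[Poisson sums]\label{lem:poisson}
Let $F$ and $G$ be the sums of bounded functions $f$ and $h$ over a Poisson process with finite intensity measure $m$.
\begin{enumerate}
\item[(i)] $\Exp F=\int f\,dm$ and $\Cov(F,G)=\int fh\,dm$.
\item[(ii)] $\Exp[F^2G^2]\le12\,\Exp[F^2]\,\Exp[G^2]+4\int f^2h^2\,dm$.
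\item[(iii)] If $0\le f\le b$ with $b>0$, then $\Pr[F>2\Exp F+b\ell]\le e^{-\ell}$ for all $\ell>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Campbell's formula states that $\log\Exp e^{sF+tG}=\int(e^{sf+th}-1)\,dm$. Differentiation gives (i). It also shows that the centered sums $F_0,G_0$ satisfy
\[
\Exp[F_0^2G_0^2]=\Var F\Var G+2\Cov(F,G)^2+\int f^2h^2\,dm .
\]
Then (ii) follows from Cauchy--Schwarz and $F^2\le2(\Exp F)^2+2F_0^2$, with the same bound for $G$. For (iii), apply Markov's inequality to $\Exp e^{F/b}\le e^{2\Exp F/b}$.
\end{proof}

We also use Gaussian concentration: a $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\Lambda\sqrt{2\ell}$ with probability at most $e^{-\ell}$.

\subsection{Information toolbox}
A \emph{spike train on $R$ bins} is a finite multiset of elements of $\{1,\dots,R\}\times\{\pm1\}$. Here $R$ counts the time bins of the whole run.

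\begin{lemma}[Entropy of spike trains]\label{lem:entropy}
If $m$ random spike trains on $R$ bins contain $S$ spikes in total in expectation, then their entropies sum to at most $S\log(4mR)+1$.
\end{lemma}
\begin{proof}
There are at most $(2R)^j$ trains with $j$ spikes. Give each of them weight $(4mR)^{-j}$. The total weight is at most $\sum_{j\ge0}(2m)^{-j}\le e^{1/m}$. By Gibbs' inequality, each train $M$ has $H(M)\le\Exp|M|\log(4mR)+1/m$.
\end{proof}

\begin{lemma}[Guessing the sign of a correlation]\label{lem:sdpi}
Let $Q$ be a distribution, and let $|\phi|\le1$ with $\Exp_Q\phi=0$. Let $b$ be a uniform sign. Given $b$, let $(X_t,Y_t)_{t\le T}$ be i.i.d.\ with density $1+bX\phi(Y)$ with respect to $\mathrm{Unif}\{\pm1\}\otimes Q$. Let a discrete message $M$ be computed from $X_1,\dots,X_T$ and independent randomness. Then any guess of $b$ from $(M,Y_1,\dots,Y_T)$ is correct with probability at most
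\[
\frac12+\sqrt{H(M)\,\Exp_Q\phi^2}.
\]
\end{lemma}
\begin{proof}
Fix $b$. Put $U_t=(M,X_{<t})$ and $m_t=\Exp[X_t\mid U_t]$. Given $U_t$, the variable $Y_t$ has density $1+bm_t\phi$ with respect to $Q$. Bounding relative entropy by $\chi^2$-divergence, and then using Pinsker's inequality, we get
\[
I(U_t;Y_t)\le\Exp[m_t^2]\,\Exp_Q\phi^2\le2I(U_t;X_t)\,\Exp_Q\phi^2 .
\]
Since $Y_{<t}$ can be generated from $X_{<t}$ with fresh randomness, the chain rule gives
\[
I(M;Y_{\le T})=\sum_tI(M,Y_{<t};Y_t)\le\sum_tI(U_t;Y_t)\le2I(M;X_{\le T})\,\Exp_Q\phi^2\le2H(M)\,\Exp_Q\phi^2 .
\]
By Pinsker's inequality, the law of $(M,Y_{\le T})$ is within total variation distance $\sqrt{H(M)\Exp_Q\phi^2}$ of the product of its two marginals. These marginals do not depend on $b$. The laws for $b=1$ and $b=-1$ are therefore within twice that distance of each other, which proves the claim.
\end{proof}

\subsection{ODE toolbox}
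The following comparison principle takes the place of the ODE trick in~\cite{CW20}.

\begin{lemma}[Slowly varying forcing]\label{lem:ode}
Let $r_s\in[0,1]$ and $c,e_s\ge0$. Suppose that $X_s\le(1-r_s)X_{s-1}+cr_se_{s-1}$ and $e_s\ge(1-r_s/2)e_{s-1}$ for $1\le s\le t$. Then
\[
X_t\le X_0\prod_{s\le t}(1-r_s)+2ce_t .
\]
\end{lemma}
\begin{proof}
Use induction and $2c(1-r_s)e_{s-1}+cr_se_{s-1}=2c(1-r_s/2)e_{s-1}\le2ce_s$.
\end{proof}

\section{Analyzing the Mean Dynamic of the Spiking Rule}\label{sec:mean}

We first write the rule in vector form. Define the filtered spike trains $\by_t(\tau),\br_t(\tau)\in\Real^n$ by
\[
y_{t,i}(\tau)=q_i\sum_{\tau'\in\mathcal I_{t,i}}\mathsf s(\tau')\kappa(\tau,\tau'),\qquad r_{t,i}(\tau)=q_i\sum_{\tau'\in\mathcal I_{t,i}}\mathsf s(\tau')W(\tau,\tau').
\]
Then $u_t(\tau)=\langle\bw_{t-1},\by_t(\tau)\rangle$, and~\eqref{eq:rule} becomes
\begin{equation}\label{eq:vector}
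\bw_t=\frac{\bw_{t-1}+\eta_t\bd_t}{1+\eta_t\lambda\No_t},\qquad\bd_t=\bh_t-\beta\diag(q_i^2N_{t,i})\bw_{t-1},\qquad\bh_t=\sum_{\tau\in\mathcal O_t}\mathsf s(\tau)\br_t(\tau).
\end{equation}

\begin{lemma}[The update is unbiased]\label{lem:mean}
$\Exp[\bd_t\mid\cF_{t-1}]=A\bw_{t-1}$.
\end{lemma}
\begin{proof}
Condition on $\cF_{t-1}$ and $\bx_t$, and drop the time index. Given the input spikes, the mean of $\bh$ is $\int u(\tau)\br(\tau)\,d\tau$. By Lemma~\ref{lem:poisson}(i), we have $\Exp\by(\tau)=\bar\kappa(\tau)\bx$, $\Exp\br(\tau)=\bar W(\tau)\bx$, and
\[
\Cov\big(r_i(\tau),y_j(\tau)\big)=\mathbf 1_{i=j}\,q_i|x_i|\int_0^1W\kappa\,d\tau' .
\]
Hence~\eqref{eq:kernel} gives $\Exp h_i=x_i\langle\bx,\bw\rangle+\beta q_i|x_i|w_i$. The second term equals $\Exp[\beta q_i^2N_iw_i]$, so $\Exp\bd=\bx\bx^\top\bw$. Now average over $\bx$.
\end{proof}

For intuition, the ODE associated with the rule is $\dot\bw=A\bw-\lambda f(\bw)\bw$, where $f(\bw)$ is the expected number of output spikes per sample. The last term does not affect the direction of $\bw$, which follows the power method. A nonzero equilibrium along $\bv_1$ has $f(\bw)=\lambda_1/\lambda\in[1/2,1]$. Thus the quantity that the rule normalizes is the firing rate. The proofs below work directly with the discrete process.

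\section{Main Result}\label{sec:main}

\begin{theorem}[Main Theorem]\label{thm:main}
There is a constant $C_0$, depending only on $B$, such that the following holds. Let $\mathcal D\in\cC(n,\lambda,g)$, $\epsilon,\delta\in(0,1)$ and $p\in[p_*,1]$, and assume~\eqref{eq:gain} and~\eqref{eq:kernel}. Set
\[
L=C_0\log\frac{2n}{\epsilon\delta g},\qquad\eta=\frac{\delta^3\epsilon g}{\lambda L^2},\qquad\eta'=\frac{\eta g}\lambda,\qquad T_0=\Big\lceil\frac L{\eta g}\Big\rceil,\qquad T=2T_0=O\Big(\frac{\lambda L^3}{\delta^3\epsilon g^2}\Big).
\]
Run the spiking Oja's rule with $\eta_t=\eta$ for $t\le T_0$ and $\eta_t=\eta'$ for $T_0<t\le T$. With probability at least $1-\delta$, both of the following hold.
\begin{itemize}
\item (Global convergence) $\bw_T\ne0$ and $\langle\bw_T,\bv_1\rangle^2\ge(1-\epsilon)\|\bw_T\|^2$.
\item (Self-normalization) The total number of output spikes lies between $T/3$ and $2T$.
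\end{itemize}
The expected total number of input spikes is at most $4npT$. For $p=p_*$ this is
\[
O\bigg(\frac{L^3}{\delta^3}\Big(\frac1{\epsilon g^2}+\frac n{\epsilon\lambda}+\frac ng\Big)\bigg).
\]
\end{theorem}

\paragraph{Proof structure of Theorem~\ref{thm:main}.} Section~\ref{sec:pre} derives the second-moment inequalities. Section~\ref{sec:cross} controls the component along $\bv_1$, and Section~\ref{sec:global} controls the other components. Section~\ref{sec:count} counts the spikes and completes the proof.

\medskip
In the lower bounds, all parties may share randomness that is independent of the samples. They may also know the marginal law of each coordinate.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are universal constants $c_0,c>0$ such that the following holds. Let $\epsilon,\lambda\le c_0$, $g\le\lambda/5$ and $n\ge5/\lambda$. Suppose that a scheme solves Problem~\ref{prob:pca} from $T$ samples with probability at least $2/3$, for every $\mathcal D\in\cC(n,\lambda,g)$. Then $T\ge c\lambda/(\epsilon g^2)$. Moreover:
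\begin{itemize}
\item (Input spikes) Suppose that $\bw$ is a function of spike trains $M_1,\dots,M_n$ on $R$ bins, where $M_i$ is a function of $(x_{t,i})_{t\le T}$. Then for some $\mathcal D\in\cC(n,\lambda,g)$, the expected total number of spikes is at least
\[
\frac c{\log(4nR)}\Big(\frac1{\epsilon g^2}+\frac n{\epsilon\lambda}\Big).
\]
\item (Output spikes) Suppose that each $w_i$ is a function of $(x_{t,i})_{t\le T}$ and of one common spike train $M$ on $R$ bins, where $M$ may depend on all the samples. Then for some $\mathcal D\in\cC(n,\lambda,g)$, the expected number of spikes in $M$ is at least
\[
\frac c{\log(4R)}\min\Big\{n,\frac1{\epsilon\lambda}\Big\}.
\]
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:lower}. With the counting kernels, our rule is a scheme of both kinds with $R=T$. Silencing the output after $2T$ spikes makes its output bound deterministic and preserves the success guarantee. The two theorems thus apply to a common model. In particular, in the range of Theorem~\ref{thm:lower}, for $\epsilon=O(g/\lambda)$, and among schemes with $R$ polynomial in $n/(\epsilon g)$, the optimal number of input spikes is
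\[
\tilde\Theta\Big(\frac1{\epsilon g^2}+\frac n{\epsilon\lambda}\Big).
\]

\section{Preprocessing}\label{sec:pre}

Sections~\ref{sec:pre}--\ref{sec:count} use the setting of Theorem~\ref{thm:main}. Implicit constants do not depend on $C_0$, which is chosen large at the end. In particular, $L$ may be assumed to exceed any fixed constant. The choice of parameters and~\eqref{eq:pstar} give
\begin{equation}\label{eq:small}
\nu\le\lambda,\qquad\frac\eta p\le\frac{\delta^3}{L^2},\qquad\frac{\eta'}p\le\frac{\eta\lambda}g=\frac{\delta^3\epsilon}{L^2},\qquad\lambda\sum_{t\le T}\eta_t^2\le\frac{4\delta^3}L .
\end{equation}
Put $\gamma_t=\eta_t\lambda_1$. Then $\gamma_t\le\eta_t\lambda\le2\gamma_t$ and $\gamma_t\le1/10$.

\subsection{Removing the normalization}
Define
\[
k_t=\prod_{s\le t}(1+\eta_s\lambda\No_s),\qquad\bz_t=k_t\bw_t,\qquad\pi_t=\prod_{s\le t}(1+\gamma_s).
\]
By~\eqref{eq:vector} and Lemma~\ref{lem:mean},
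\begin{equation}\label{eq:linear}
\bz_t=(I+\eta_tA)\bz_{t-1}+\eta_t\bxi_t,\qquad\bxi_t=k_{t-1}(\bd_t-A\bw_{t-1}),\qquad\Exp[\bxi_t\mid\cF_{t-1}]=0 .
\end{equation}
We track the normalized second moments
\[
\Sigma_t=\pi_t^{-2}\,\Exp[\bz_t\bz_t^\top],\qquad K_t=\pi_t^{-2}\,\Exp[k_t^2],\qquad\Xi_t=\pi_{t-1}^{-2}\,\Exp[\bxi_t\bxi_t^\top].
\]
The expectations include the initialization, so $\Sigma_0=I$ and $K_0=1$. With $G_t=(I+\eta_tA)/(1+\gamma_t)$, equation~\eqref{eq:linear} gives
\begin{equation}\label{eq:sigma}
\Sigma_t\preceq G_t\Sigma_{t-1}G_t+\eta_t^2\Xi_t .
\end{equation}
All these moments are finite, by induction using Lemma~\ref{lem:moment} below.

\subsection{Moment bounds}
Let $S_\bx=\bx\bx^\top+\diag(q_i|x_i|)$. From~\eqref{eq:gain},
\begin{equation}\label{eq:q}
q_i\,\Exp|x_i|\le\nu,\qquad q_i^2\le n\nu^2=\nu/p,\qquad A_{ii}q_i^2\le\nu^2 .
\end{equation}
For every unit vector $\bx$, Cauchy--Schwarz gives $\sum_iq_i|x_i|\le n\nu=1/p$ and $\sum_iA_{ii}q_i|x_i|\le\nu\sum_i\sigma_i|x_i|\le2\nu$. Therefore
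\begin{equation}\label{eq:S}
\Exp S_\bx\preceq A+\nu I\preceq2\lambda I,\qquad\tr S_\bx\le2/p,\qquad\tr(AS_\bx)\le3\lambda .
\end{equation}
The last two bounds hold for every $\bx$. This is why no further moment assumption on $\mathcal D$ is needed.

\begin{lemma}[Moments of the noise]\label{lem:moment}
For every $Q\succeq0$ and $1\le t\le T$,
\begin{align}
\tr(Q\Xi_t)&\lesssim\Exp_\bx\Big[\tr(QS_\bx)\big(\tr(S_\bx\Sigma_{t-1})+K_{t-1}\big)\Big]+\nu\sum_iQ_{ii}\,q_i^2\,(\Sigma_{t-1})_{ii},\label{eq:noise}\\
K_t&\le(1-\gamma_t)K_{t-1}+O(\gamma_t)\tr\big((A+\nu I)\Sigma_{t-1}\big).\label{eq:K}
\end{align}
\end{lemma}
\begin{proof}
Condition on $\cF_{t-1}$ and drop the time index, so that $\bw,\bz,k$ denote the values at time $t-1$. By linearity it suffices to prove~\eqref{eq:noise} for $Q=\bc\bc^\top$. Given the sample and the input spikes, Lemma~\ref{lem:poisson}(i) shows that the second moment of $\langle\bc,\bh\rangle$ is
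\[
\Big(\int_0^2u\langle\bc,\br\rangle\,d\tau\Big)^2+\int_0^2|u|\langle\bc,\br\rangle^2d\tau\le\int_0^2(3u^2+1)\langle\bc,\br\rangle^2d\tau .
\]
Given only $\bx$, both $u(\tau)$ and $\langle\bc,\br(\tau)\rangle$ are sums over the Poisson process of all input spikes. Their second moments are $O(\bw^\top S_\bx\bw)$ and $O(\bc^\top S_\bx\bc)$. Lemma~\ref{lem:poisson}(ii) therefore gives
\begin{equation}\label{eq:given-x}
\Exp[\langle\bc,\bh\rangle^2\mid\bx]\lesssim(\bc^\top S_\bx\bc)(\bw^\top S_\bx\bw+1)+\sum_ic_i^2w_i^2q_i^3|x_i| .
\end{equation}
The presynaptic term $\sum_ic_iw_iq_i^2N_i$ has conditional second moment
\[
\Big(\sum_ic_iw_iq_i|x_i|\Big)^2+\sum_ic_i^2w_i^2q_i^3|x_i| .
\]
By Cauchy--Schwarz this is at most the right side of~\eqref{eq:given-x}. Since $\beta\le2B^2$, the bound~\eqref{eq:given-x} also holds with $\bd$ in place of $\bh$. Average over $\bx$ using~\eqref{eq:q}, and multiply by $k^2$. Centering does not increase a second moment, so
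\[
\Exp[\langle\bc,\bxi_t\rangle^2\mid\cF_{t-1}]\lesssim\Exp_\bx\big[(\bc^\top S_\bx\bc)(\bz^\top S_\bx\bz+k^2)\big]+\nu\sum_ic_i^2q_i^2z_i^2 .
\]
Taking expectations proves~\eqref{eq:noise}.

For~\eqref{eq:K}, let $U=k\int_0^2|u|\,d\tau$. Then $\Exp[U^2\mid\cF_{t-1}]\lesssim\bz^\top(A+\nu I)\bz$. Given the input spikes, $k\No$ has mean $U$ and second moment $U^2+kU$. The conditional second moment of $k_t=k+\eta_t\lambda k\No$ is thus at most
\[
k^2+3\eta_t\lambda kU+\eta_t^2\lambda^2U^2\le(1+\gamma_t/2)k^2+O(\gamma_t)U^2 .
\]
Take expectations and use $(1+\gamma_t/2)/(1+\gamma_t)^2\le1-\gamma_t$.
\end{proof}

Substituting $Q=I$ and $Q=A$ in~\eqref{eq:noise}, and using~\eqref{eq:q} and~\eqref{eq:S}, we obtain
\begin{equation}\label{eq:traces}
\tr\Xi_t\lesssim\frac1p\big(\lambda\tr\Sigma_{t-1}+K_{t-1}\big),\qquad\tr(A\Xi_t)\lesssim\lambda\big(\lambda\tr\Sigma_{t-1}+K_{t-1}\big).
\end{equation}
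The second bound has no factor $1/p$. This is the precise form of Insight 1.

\section{The Cross Term is Small}\label{sec:cross}

Initially $\|\bz_0\|^2$ is about $n$, while $\langle\bz_0,\bv_1\rangle^2$ is about $1$. We need to show that the other coordinates feed little noise into the direction $\bv_1$. The bounds~\eqref{eq:traces} are too weak for this, so we use~\eqref{eq:noise} as a matrix inequality.

\begin{theorem}[The initial overlap survives]\label{thm:cross}
For all $t\le T$,
\[
\Exp\Big[\big(\pi_t^{-1}\langle\bz_t,\bv_1\rangle-\langle\bw_0,\bv_1\rangle\big)^2\Big]\lesssim\frac{\delta^3}L .
\]
In particular, $\bv_1^\top\Sigma_t\bv_1\le2$.
\end{theorem}
\begin{proof}
\emph{Step 1: a matrix envelope.} Suppose that $\Sigma_{t-1}\preceq aA/\lambda+bI$ with $a,b\ge0$. By~\eqref{eq:q} and~\eqref{eq:S}, for all $\bx$ and $i$,
\[
\tr(S_\bx\Sigma_{t-1})\le3a+\frac{2b}p,\qquad q_i^2(\Sigma_{t-1})_{ii}\le a+\frac bp,\qquad\tr\big((A+\nu I)\Sigma_{t-1}\big)\le2a+\frac{2b}p .
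\]
Lemma~\ref{lem:moment} then gives, for constants $C_1,C_2\ge1$,
\begin{equation}\label{eq:envelope}
\Xi_t\preceq C_1\Big(a+\frac bp+K_{t-1}\Big)(A+\nu I),\qquad K_t\le(1-\gamma_t)K_{t-1}+C_2\gamma_t\Big(a+\frac bp\Big).
\end{equation}
Set $a_0=0$, $b_0=1$, $m_t=a_t+b_t/p+K_t$, and
\[
a_t=a_{t-1}+4\gamma_tb_{t-1}+C_1\eta_t^2\lambda m_{t-1},\qquad b_t=(1-\gamma_t)b_{t-1}+C_1\eta_t^2\nu m_{t-1}.
\]
The matrix $G_t$ commutes with $A$. It satisfies $G_t^2\preceq I$ and
\[
G_t^2\preceq(1+\gamma_t)^{-2}I+2\eta_tA\preceq(1-\gamma_t)I+4\gamma_tA/\lambda .
\]
Hence~\eqref{eq:sigma} and~\eqref{eq:envelope} show by induction that $\Sigma_t\preceq a_tA/\lambda+b_tI$ for all $t\le T$.

\emph{Step 2: summing the noise.} Let $V=\lambda\sum_{t=1}^T\eta_t^2m_{t-1}$. In the recursion for $a_t+4b_t$ the terms $4\gamma_tb_{t-1}$ cancel, so
\begin{equation}\label{eq:a}
a_t\le4+5C_1V\qquad\text{for all }t\le T.
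\end{equation}
Put $J_t=K_t+2C_2b_t/p$, so that $m_t\le a_t+J_t$. By~\eqref{eq:envelope} and $\eta_t^2\nu\le2\gamma_t\eta$,
\begin{align*}
J_t&\le\Big(1-\frac{\gamma_t}2\Big)J_{t-1}+C_2\gamma_ta_{t-1}+4C_1C_2\gamma_t\,\frac\eta p\,(a_{t-1}+J_{t-1})\\
&\le\Big(1-\frac{\gamma_t}4\Big)J_{t-1}+2C_2\gamma_ta_{t-1},
\end{align*}
where the second line uses~\eqref{eq:small}. Multiply by $\eta_t$ and sum. The rates are nonincreasing and $J_t\ge0$, so $\sum_t\eta_t(J_{t-1}-J_t)\le\eta J_0\lesssim\eta/p$. This yields
\[
\sum_t\eta_t\gamma_tJ_{t-1}\lesssim\frac\eta p+\sum_t\eta_t\gamma_ta_{t-1}.
\]
Together with~\eqref{eq:a} and~\eqref{eq:small}, we get
\[
V\lesssim\frac\eta p+(1+V)\lambda\sum_t\eta_t^2\lesssim\frac{\delta^3}L(1+V).
\]
Since $V$ is finite and $L$ is large, $V\lesssim\delta^3/L$.

\emph{Step 3: the direction $\bv_1$.} By~\eqref{eq:linear}, the difference in the statement is the martingale $\sum_{s\le t}\eta_s\langle\bxi_s,\bv_1\rangle/\pi_s$. By~\eqref{eq:envelope}, its second moment is at most $\sum_s\eta_s^2\,\bv_1^\top\Xi_s\bv_1\le2C_1V$.
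\end{proof}

\section{Global Convergence}\label{sec:global}

We split the orthogonal complement of $\bv_1$ into two parts. Let $P_\Mid$ project onto the eigenvectors with $j\ge2$ and $\lambda_j>\lambda_1/2$, and let $P_\Low$ project onto those with $\lambda_j\le\lambda_1/2$. Put $\Mid_t=\tr(P_\Mid\Sigma_t)$ and $\Low_t=\tr(P_\Low\Sigma_t)$.

\begin{lemma}[The other directions vanish]\label{lem:perp}
We have $\Mid_T+\Low_T\lesssim\delta^3\epsilon/L$. Also, $K_t\lesssim1$ for $T_0\le t\le T$.
\end{lemma}
\begin{proof}
The eigenvalue of $G_t^2$ belonging to $\lambda_j$ is at most $1-\eta_t(\lambda_1-\lambda_j)$. Moreover $P_\Mid\preceq4A/\lambda$. With $F_t=\tr\Sigma_t+K_t/\lambda$, the bounds~\eqref{eq:sigma}, \eqref{eq:traces} and~\eqref{eq:K} give
\begin{align}
\Mid_t&\le(1-\eta_tg)\,\Mid_{t-1}+O(\eta_t^2\lambda)F_{t-1},\label{eq:mid}\\
\Low_t&\le(1-\gamma_t/2)\,\Low_{t-1}+O(\eta_t^2\lambda/p)F_{t-1},\label{eq:low}\\
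K_t/\lambda&\le(1-\gamma_t)K_{t-1}/\lambda+O(\gamma_t)\tr\Sigma_{t-1}.\label{eq:K2}
\end{align}
Let $e_t=1+2n\prod_{s\le t}(1-\eta_sg/4)$. Since $g\le\lambda_1$, this sequence satisfies the hypothesis of Lemma~\ref{lem:ode} for each of the three decay rates.

We claim that $\Mid_t+\Low_t\le e_t$ for all $t\le T$. This is true for $t=0$. Suppose it holds at all times $s<t$. Theorem~\ref{thm:cross} gives $\tr\Sigma_s\le3e_s$ at those times. Since $K_0/\lambda\le n$, Lemma~\ref{lem:ode} applied to~\eqref{eq:K2} gives $K_s/\lambda\lesssim e_s$, and so $F_s\lesssim e_s$ for $s<t$. Applying the lemma to~\eqref{eq:mid} and~\eqref{eq:low}, we get
\begin{equation}\label{eq:midlow}
\Mid_t\le\Mid_0\prod_{s\le t}(1-\eta_sg)+O\Big(\frac{\eta\lambda}g\Big)e_t,\qquad\Low_t\le\Low_0\prod_{s\le t}\Big(1-\frac{\gamma_s}2\Big)+O\Big(\frac\eta p\Big)e_t .
\end{equation}
The constants do not depend on $t$. Since $\Mid_0+\Low_0=n-1$, the two initial terms sum to at most $e_t/2$. By~\eqref{eq:small}, so do the two other terms. This proves the claim, and with it $F_t\lesssim e_t$ for all $t\le T$.

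For $t\ge T_0$ we have $e_t\le1+2n\exp(-L/4)\le2$. Hence $F_t\lesssim1$ and $K_t\lesssim1$ in the second phase. By~\eqref{eq:midlow},
\[
\Mid_T\lesssim n\exp(-L)+\eta\lambda/g .
\]
Finally, apply Lemma~\ref{lem:ode} to~\eqref{eq:low} on the second phase alone, with a constant envelope. As $\Low_{T_0}\le2$ and $T_0\eta'\lambda_1/2\ge L/4$,
\[
\Low_T\lesssim\exp(-L/4)+\eta'/p .
\]
For large $C_0$ we have $n\exp(-L/4)\le\delta^3\epsilon/L$, and~\eqref{eq:small} bounds the remaining terms.
\end{proof}

\begin{theorem}[Global convergence]\label{thm:global}
With probability at least $1-\delta/3$, the following event $\cG$ holds:
\[
|\langle\bz_t,\bv_1\rangle|\ge\frac{\delta\pi_t}{10}\ \text{ for }t\in\{T_0,T\},\qquad\text{and}\qquad\langle\bw_T,\bv_1\rangle^2\ge(1-\epsilon)\|\bw_T\|^2 .
\]
\end{theorem}
\begin{proof}
The variable $\langle\bw_0,\bv_1\rangle$ is standard normal, so its absolute value is below $\delta/5$ with probability at most $\delta/5$. By Theorem~\ref{thm:cross} and Markov's inequality, at each of the two times, $\pi_t^{-1}\langle\bz_t,\bv_1\rangle$ differs from it by more than $\delta/10$ with probability $O(\delta/L)$. By Lemma~\ref{lem:perp},
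\[
\Pr\Big[\|\bz_T-\langle\bz_T,\bv_1\rangle\bv_1\|^2>\frac{\epsilon\delta^2\pi_T^2}{100}\Big]\lesssim\frac\delta L .
\]
For large $C_0$ these probabilities sum to at most $\delta/3$. Outside these events the first assertion holds, and the squared tangent of the angle between $\bz_T$ and $\bv_1$ is at most $\epsilon$. The second assertion follows because $\bw_T$ is a positive multiple of $\bz_T$.
\end{proof}

\section{Self-Normalization and the Number of Spikes}\label{sec:count}

Every output spike increases $k_t$. We can therefore count output spikes by comparing $k_t$ with $\pi_t$, once we know that the weights stay bounded and that no single presentation produces a very large burst.

Put $\ell=\log(10(n+3)T/\delta)$ and $\Lambda=\ell/\sqrt p$. Since $\ell\lesssim L/C_0+\log L$, a large $C_0$ makes $\ell/L$ smaller than any given constant.

\begin{lemma}[Bounded conditions]\label{lem:bounded}
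With probability at least $1-\delta/10$, for all $1\le t\le T$,
\[
\|\bw_t\|\le\|\bw_0\|+O(\Lambda/\lambda)\qquad\text{and}\qquad\eta_t\lambda\No_t\le1/10 .
\]
\end{lemma}
\begin{proof}
We exclude $n+3$ events for each $t$, each of probability at most $e^{-\ell}$. By Lemma~\ref{lem:poisson}(iii) and~\eqref{eq:q}, outside $n+1$ of them,
\begin{equation}\label{eq:counts}
N_{t,i}\le2|x_{t,i}|/q_i+\ell\ \text{ for all }i,\qquad\sum_iq_i^2N_{t,i}\le3\ell/p .
\end{equation}
Let $\bn_t$ have entries $q_iN_{t,i}$. Then~\eqref{eq:counts} and Cauchy--Schwarz give $\|\bn_t\|^2\le2\|\bn_t\|+3\Lambda^2$, so $\|\bn_t\|\le3\Lambda$. Consequently $\|\by_t(\tau)\|,\|\br_t(\tau)\|\le3B\Lambda$ for all $\tau$, and $\|\bh_t\|\le3B\Lambda\No_t$. By~\eqref{eq:small}, \eqref{eq:counts} and $\beta\ge0$, the diagonal matrix $D_t=I-\eta_t\beta\diag(q_i^2N_{t,i})$ has entries in $[0,1]$.

By~\eqref{eq:vector}, we can write $\bw_t=k_t^{-1}D_t\cdots D_1\bw_0+\tilde\bw_t$, where $\tilde\bw_0=0$ and
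\[
\tilde\bw_t=\frac{D_t\tilde\bw_{t-1}+\eta_t\bh_t}{1+\eta_t\lambda\No_t}.
\]
Thus $\|\tilde\bw_t\|$ is at most a convex combination of $\|\tilde\bw_{t-1}\|$ and $3B\Lambda/\lambda$. It follows that $\|\tilde\bw_t\|\le3B\Lambda/\lambda$, which proves the first claim.

For the second claim, the same decomposition gives
\[
\int_0^2|u_t|\,d\tau\le\int_0^2\big|\langle D_{t-1}\cdots D_1\bw_0,\by_t(\tau)\rangle\big|\,d\tau+O(\Lambda^2/\lambda).
\]
The samples and input spikes are independent of $\bw_0$. Condition on them, and assume~\eqref{eq:counts} at all times. The integral on the right is then an $O(\Lambda)$-Lipschitz function of $\bw_0$ with mean $O(\Lambda)$. By Gaussian concentration it is $O(\Lambda\sqrt\ell)=O(\Lambda^2)$, except with probability $e^{-\ell}$. By Lemma~\ref{lem:poisson}(iii), we also have $\No_t\le2\int|u_t|\,d\tau+\ell$, except with probability $e^{-\ell}$. Hence
\[
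\eta_t\lambda\No_t\lesssim\eta\Lambda^2\le\ell^2/L^2 ,
\]
which proves the claim for large $C_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The expected number of input spikes per sample is $\sum_i\Exp|x_i|/q_i\le\sum_i\sigma_i^2/\nu\le4np$. Substituting~\eqref{eq:pstar} gives the stated total.

By Markov's inequality and Lemma~\ref{lem:perp}, with probability at least $1-\delta/5$ we have $\|\bw_0\|^2\le10n/\delta$ and $k_t^2\lesssim\pi_t^2/\delta$ for $t\in\{T_0,T\}$. This event, the event $\cG$, and the event of Lemma~\ref{lem:bounded} hold together with probability at least $1-\delta$. Assume that they do. Global convergence follows from $\cG$.

Since $1/\lambda$ and $1/p$ are at most $n$, we have $\|\bw_t\|\le e^{O(\ell)}$. By $\cG$, for $t\in\{T_0,T\}$ we get $k_t=\|\bz_t\|/\|\bw_t\|\ge\pi_te^{-O(\ell)}$. Therefore $|\log k_t-\log\pi_t|\lesssim\ell$ for $t\in\{0,T_0,T\}$. Consider either phase, and let $\eta_*$ be its learning rate. Then
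\[
\Big|\sum_{t\text{ in the phase}}\log(1+\eta_*\lambda\No_t)-T_0\log(1+\eta_*\lambda_1)\Big|\le O(\ell)\le0.05\,L\le0.05\,T_0\eta_*\lambda .
\]
For $x\in[0,1/10]$ we have $0.95x\le\log(1+x)\le x$. Since $\lambda_1/\lambda\in[1/2,1]$, the number of output spikes in the phase lies between $T_0/3$ and $2T_0$.
\end{proof}

\section{Lower Bounds for Arbitrary Codes}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. We construct the hard instances, reduce PCA on them to guessing bits, and then treat the inputs and the output in turn. Implicit constants are universal and do not depend on $c_0$, which is taken small.

\subsection{The hard instances}
Let $d$ be even with $20\le d\le n$, and let $0<\rho\le1/2$. Put $\alpha=20\sqrt\epsilon\le1/10$ and $\rho_\pm=(1\pm\alpha)\rho$. For $b\in\{\pm1\}^{d/2}$, define $\brho\in\Real^d$ by
\[
\rho_{2j-1}=(1+b_j\alpha)\rho,\qquad\rho_{2j}=(1-b_j\alpha)\rho .
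\]
To sample from $\mathcal D_b$, draw a uniform sign $s$. Given $s$, draw independent signs $X_1,\dots,X_d$ with $\Exp[X_i\mid s]=\rho_is$. Output $\bx=d^{-1/2}(X_1,\dots,X_d,0,\dots,0)$. The marginal law of each coordinate is the same for all $b$.

On the first $d$ coordinates, $dA=I+\brho\brho^\top-\diag(\rho_i^2)$. Let $\theta$ be the top eigenvalue of $\brho\brho^\top-\diag(\rho_i^2)$. By Weyl's inequalities the other eigenvalues of this matrix are nonpositive, and
\[
0.9\,d\rho^2\le\|\brho\|^2-\rho_+^2\le\theta\le\|\brho\|^2\le1.1\,d\rho^2 .
\]
Thus $\lambda_1=(1+\theta)/d$ and $\lambda_1-\lambda_2\ge0.9\rho^2$. We use two choices of parameters.
\begin{itemize}
\item[(I)] $d$ is the largest even integer at most $2/\lambda$, and $\rho^2=2g$. Then the gap is at least $g$, and $\lambda/2\le\lambda_1\le0.55\lambda+2.2g\le\lambda$.
\item[(II)] $d$ is the largest even integer at most $n$, and $\rho^2=0.6\lambda$. Then the gap is at least $\lambda/2\ge g$, and $\lambda/2\le\lambda_1\le0.25\lambda+0.66\lambda\le\lambda$.
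\end{itemize}
In both cases $\mathcal D_b\in\cC(n,\lambda,g)$ for every $b$. From now on $b$ is uniformly random. A lower bound on the expected number of spikes under this prior also holds for some fixed $b$.

\begin{lemma}[PCA reveals the bits]\label{lem:decode}
Let $\bw$ be the output of the scheme. Set $\hat b_j=1$ if $|w_{2j-1}|\ge|w_{2j}|$, and $\hat b_j=-1$ otherwise. Then $\frac2d\sum_j\Pr[\hat b_j=b_j]\ge3/5$.
\end{lemma}
\begin{proof}
The eigenvalue equation shows that, for $i\le d$, the $i$th entry of $\bv_1$ is proportional to $\rho_i/(\theta+\rho_i^2)$. Choose the sign so that these entries are positive. They take two values $v_+$ and $v_-$, corresponding to $\rho_+$ and $\rho_-$. The derivative of $\log(r/(\theta+r^2))$ with respect to $\log r$ is $(\theta-r^2)/(\theta+r^2)$, which is at least $1/2$ for $r\le\rho_+$. Hence $v_+/v_-\ge\sqrt{\rho_+/\rho_-}\ge1+\alpha$. Since $v_+\ge d^{-1/2}$, we obtain $v_+-v_-\ge\alpha/(2\sqrt d)$.

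Suppose that the scheme succeeds. The vector with entries $|w_i|/\|\bw\|$ is then within squared distance $2\epsilon$ of $\bv_1$. Each $j$ with $\hat b_j\ne b_j$ contributes at least $(v_+-v_-)^2/2\ge\alpha^2/(8d)$ to this squared distance. The fraction of such $j$ is therefore at most $32\epsilon/\alpha^2=0.08$. Finally, $\frac23\cdot0.92\ge\frac35$.
\end{proof}

Call a sample \emph{agreeing for $j$} if $X_{2j-1}=X_{2j}$. For $z\in\{\pm1\}$,
\begin{align*}
\Pr[X_{2j-1}=z,\ X_{2j}=z\mid s,b]&=\tfrac14\big(1+\rho_+\rho_-+2\rho sz\big),\\
\Pr[X_{2j-1}=z,\ X_{2j}=-z\mid s,b]&=\tfrac14\big(1-\rho_+\rho_-+2b_j\alpha\rho sz\big).
\end{align*}
Let $\mathcal A_j$ record which of the $T$ samples are agreeing for $j$, together with those samples, their hidden signs, and the bits other than $b_j$. The first formula shows that $\mathcal A_j$ is independent of $b_j$. Given $\mathcal A_j$ and $b_j$, the remaining samples are i.i.d. By the second formula, in each of them $(s,X_{2j-1})$ has density
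\begin{equation}\label{eq:density}
1+b_j\Delta\,sX_{2j-1},\qquad\Delta=\frac{2\alpha\rho}{1-\rho_+\rho_-}\le60\sqrt\epsilon\,\rho,
\end{equation}
with respect to two independent uniform signs.

\subsection{Input spikes}
Fix $j$, and condition on $\mathcal A_j$ and the shared randomness. For each remaining sample, let $X=X_{2j-1}$, and let $Y$ consist of the coordinates outside the $j$th pair. Put $f(Y)=\Exp[s\mid Y]$. Since $Y$ is independent of the pair given $s$, equation~\eqref{eq:density} shows that $(X,Y)$ has density $1+b_j\Delta Xf(Y)$ with respect to the product of its marginals. We have $|f|\le1$ and $\Exp f=0$. By Pinsker's inequality and conditional independence,
\[
\Exp f^2\le2I(s;Y)\le2\sum_{i\notin\{2j-1,2j\}}I(s;X_i)\le2\|\brho\|^2\le3d\rho^2 .
\]
Under our conditioning, $(M_{2j-1},M_{2j})$ is a function of the values of $X$, and all other trains are functions of the values of $Y$. Apply Lemma~\ref{lem:sdpi} with $\phi=\Delta f$, and then average over the conditioning. By Jensen's inequality, and because conditioning reduces entropy,
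\[
\Pr[\hat b_j=b_j]-\frac12\le\sqrt{\Delta^2\min\{1,3d\rho^2\}\big(H(M_{2j-1})+H(M_{2j})\big)} .
\]
Average over $j$, and use Lemma~\ref{lem:decode} and Jensen's inequality once more. The result is
\begin{equation}\label{eq:bits}
\sum_{i\le d}H(M_i)\gtrsim\frac d{\epsilon\rho^2\min\{1,d\rho^2\}}=\max\Big\{\frac d{\epsilon\rho^2},\ \frac1{\epsilon\rho^4}\Big\}.
\end{equation}
The right side is $\Omega(1/(\epsilon g^2))$ for choice (I) and $\Omega(n/(\epsilon\lambda))$ for choice (II). Take the choice with the larger bound and apply Lemma~\ref{lem:entropy}. The additive $1$ in that lemma is absorbed when $c_0$ is small. This proves the bound on input spikes.

Inequality~\eqref{eq:bits} holds for arbitrary discrete messages. To cover an unrestricted scheme, let $M_i$ be the whole history of coordinate $i$, which has entropy at most $T\log2$. With choice (I), this gives $T\gtrsim1/(d\epsilon g^2)\gtrsim\lambda/(\epsilon g^2)$.

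\subsection{Output spikes}
Use choice (II), and condition on the shared randomness. Let $\mathbf s=(s_1,\dots,s_T)$ be the hidden signs. Let $Z_j$ consist of $b_j$ and the histories of coordinates $2j-1$ and $2j$. The variables $Z_j$ are independent given $\mathbf s$. Hence the numbers $I_j=I(M;Z_j\mid\mathbf s)$ satisfy
\[
\sum_jI_j\le I(M;Z_1,\dots,Z_{d/2}\mid\mathbf s)\le H(M).
\]
Draw $M'$ from the conditional law of $M$ given $\mathbf s$, using fresh randomness. The relative entropy of $(M,Z_j,\mathbf s)$ with respect to $(M',Z_j,\mathbf s)$ is $I_j$. The guess $\hat b_j$ is a function of $M$ and the two histories in $Z_j$. By Pinsker's inequality, replacing $M$ with $M'$ changes its success probability by at most $\sqrt{I_j/2}$.

The message $M'$ depends only on $\mathbf s$ and independent randomness, and $H(M')=H(M)$. Condition on $\mathcal A_j$, and apply Lemma~\ref{lem:sdpi} to the remaining samples with $X=s$, $Y=X_{2j-1}$ and $\phi(Y)=\Delta Y$, as~\eqref{eq:density} permits. After averaging over $\mathcal A_j$, the guess based on $M'$ is correct with probability at most $\frac12+\Delta\sqrt{H(M)}$.

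Now average over $j$ and over the shared randomness. Lemma~\ref{lem:decode} and Jensen's inequality give
\[
\frac1{10}\le\Big(\Delta+\frac1{\sqrt d}\Big)\sqrt{H(M)} .
\]
Thus $H(M)\gtrsim\min\{n,1/(\epsilon\lambda)\}$, and this quantity is large when $c_0$ is small. Lemma~\ref{lem:entropy} with $m=1$ completes the proof of Theorem~\ref{thm:lower}. \qed

\section{Conclusions and Future Directions}

We have shown that a Poisson neuron with pair-based STDP learns the top principal component at a nearly optimal sample rate, and regulates its own firing without a quadratic term. For $\epsilon=O(g/\lambda)$, in the range of Theorem~\ref{thm:lower}, its number of spikes is within polylogarithmic factors of the best coordinatewise code of polynomial resolution.

\subsection{Biological aspects}
Lemma~\ref{lem:mean} uses that the signed output rate is linear in the membrane potential. Integrate-and-fire neurons do not have this property in general, and it is open which input distributions permit a similar guarantee for them. It would also be valuable to prove a for-all-time guarantee like that of~\cite{CW20}. For several components, a natural starting point is the Hebbian/anti-Hebbian network, whose rate-based continuum limit was recently shown to be globally stable at matched time scales~\cite{LL26}.

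\subsection{Algorithmic aspects}
Our bounds on input spikes do not match when $\epsilon\gg g/\lambda$ and $n\gg1/(\epsilon g)$. In that regime the term $n/g$, which comes from the condition $\eta\lesssim p$, dominates. The optimal number of output spikes for $g\ll\lambda$ and the optimal dependence on $\delta$ are also open. Finally, our lower bound on input spikes assumes that the input units receive no feedback, and it would be interesting to know how many spikes feedback can save.

\end{document}
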